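# Three hidden variables make all positive marginals learnable with the Bethe approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical models are often trained with the same approximate inference that will later be used to query them, in the hope that the parameters will absorb the approximation error. For loopy belief propagation and the Bethe approximation, this has been known since 2011 to fail: some marginals are not produced by any choice of parameters. This paper determines how hard the failure is to recognize and how many variables must be added to remove it. First, deciding whether given marginals can be learned is coNP-hard, even when they are a stable fixed point of belief propagation. Second, three hidden variables suffice to learn all positive locally consistent marginals, on every graph and finite alphabet. Their potentials are explicit and depend on the data only through a lower bound on the probabilities. In the fitted model, belief propagation has a unique fixed point, and an explicit schedule converges to it geometrically. Third, two hidden variables do not suffice, whatever their alphabets and potentials.

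## 1 Introduction

This paper studies the fitting of a pairwise Markov random field when inference is performed by loopy belief propagation (BP). Exact maximum likelihood returns a model whose vertex and edge marginals equal those of the data. If the model will be queried through BP, the corresponding requirement is that the *beliefs* equal the data marginals. The parameters are then free to compensate for the errors of BP.

The model has as many free parameters as there are marginals to match, and any positive marginals can be made a fixed point of BP. However, this fixed point may be unstable, or it may lose to another fixed point in the Bethe objective. No change of parameters repairs either defect. It is therefore important to know which data can be fitted, and whether a slightly larger model can fit the rest.

### 1.1 Related Work

Yedidia, Freeman and Weiss [17] identified BP fixed points with stationary points of the Bethe objective. Heskes [5] showed that stable fixed points are local optima, and Watanabe and Fukumizu [14] related the Hessian to the linearized algorithm. Parameters that make prescribed marginals stationary were given by Wainwright, Jaakkola and Willsky [13].

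The closest works are two papers from 2011. Pitkow, Ahmadian and Miller [10] showed that marginals are "unbelievable" when the Bethe Hessian has the wrong sign. They proposed averaging BP over an ensemble of models. Heinemann and Globerson [4] introduced the set of Bethe learnable marginals and gave inner and outer bounds on it. To my knowledge, the complexity of membership in this set has remained open, as has the question of whether hidden variables can remove the obstruction. The usual remedy replaces the Bethe objective by a convex surrogate [12, 13], which changes the inference equations.

The proofs use several known ideas. Weiss [15] expressed BP on a single cycle through Perron eigenvectors. The distortion of Bethe marginals by frustrated cycles is studied in [16]. Teh and Welling [11] considered propagation with some marginals clamped by the algorithm. Contraction arguments for messages appear in [7, 8].

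### 1.2 Approach and Contributions

The main construction turns an error of BP into a regularizer. On a strongly frustrated cycle, BP returns nearly uniform beliefs regardless of the incoming messages. One variable of such a cycle is coupled to every visible variable. It then acts as a random field whose law the rest of the model cannot influence. Averaging over this field flattens the response of the visible beliefs, which removes both instability and competing fixed points.

Sections 2 and 3 define the problem and recall standard facts. Section 4 shows that learnability on the original graph is coNP-hard. Section 5 shows that three hidden variables suffice and that this number is optimal. Section 6 discusses limitations. Appendix A gives an example, and Appendices B–E contain the proofs.

## 2 Problem Definition

Let $G=(V,E)$ be a simple graph with $n$ vertices and degrees $1\le d_v\le\Delta$. Each variable $x_v$ takes values in $\{1,\dots,q\}$, where $q\ge2$. A model with finite real parameters $\theta$ has probabilities proportional to
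$$\exp\Big(\sum_v\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\Big).$$

The local polytope $\mathcal L(G)$ consists of all families $\tau$ of vertex and edge distributions in which $\tau_{uv}$ has marginals $\tau_u$ and $\tau_v$. Such a family is *realizable* if it comes from a joint distribution. With $H$ denoting entropy and $I$ mutual information, the Bethe objective is
$$F_\theta(\tau)=\langle\theta,\tau\rangle+\sum_vH(\tau_v)-\sum_{e\in E}I(\tau_e).$$
Given data marginals $\mu$, Bethe learning maximizes the surrogate log-likelihood
$$\langle\theta,\mu\rangle-\max_\tau F_\theta(\tau).\tag{1}$$

**Definition 1 (Learnable Marginals [4]).** A positive $\mu\in\mathcal L(G)$ is *learnable* if it is the unique maximizer of $F_\theta$ for some $\theta$.

### 2.1 Hidden Variables

An *extension* of $G$ is a simple graph that contains $G$. Its new vertices carry hidden variables with arbitrary finite alphabets.

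**Definition 2 (Learnable with Hidden Variables).** The marginals $\mu$ are *learnable with $j$ hidden variables* if some model on an extension with $j$ new vertices has a unique Bethe maximizer, and the restriction of this maximizer to $G$ is $\mu$.

All edges of $G$ remain in the model, and their beliefs must match the data. Replacing $G$ by a latent tree therefore does not meet the definition. The question addressed here is the following.

*Can the learnable marginals be recognized efficiently, and how many hidden variables are needed to make all positive marginals learnable?*

## 3 Fixed Points and Stationary Points

Messages are written in logarithmic form and are identified up to additive constants. Their size is $\|a\|=\max a-\min a$. For a family of messages, $\|\cdot\|$ denotes the largest such value. The BP update is
$$a_{u\to v}(y)\leftarrow\log\sum_x\exp\Big(\theta_{uv}(x,y)+\theta_u(x)+\sum_{w\sim u,\ w\ne v}a_{w\to u}(x)\Big).$$
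A *damped* update averages this value with the old message.

For finite parameters, every local maximizer of $F_\theta$ is positive, and the positive stationary points are exactly the beliefs at BP fixed points [17]. Every positive $\mu$ is stationary for the canonical parameters $\theta_v=\log\mu_v$ and $\theta_{uv}=\log(\mu_{uv}/\mu_u\mu_v)$ [13].

If $\mu$ is a positive stationary point of $F_\theta$, then subtracting the tangent at $\mu$ gives
$$F_\theta(\mu)-F_\theta(\tau)=D_\mu(\tau):=\sum_e\mathrm{KL}(\tau_e\|\mu_e)-\sum_v(d_v-1)\mathrm{KL}(\tau_v\|\mu_v).\tag{2}$$
The right side does not involve $\theta$. Thus $\mu$ is learnable exactly when $D_\mu(\tau)>0$ for all $\tau\ne\mu$.

## 4 Learning on the Original Graph

The Hessian condition of [4, 10] tests the sign of $D_\mu$ near $\mu$. The first result shows that no efficient strengthening of it is exact, unless P = NP.

**Proposition 1 (Hardness of Learnability).** *It is coNP-hard to decide whether positive rational marginals of binary variables on a complete graph are learnable. This remains true under the promise that:*

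1. *the marginals are realizable;*
2. *the Bethe Hessian is negative definite at them; and*
3. *they are an attracting fixed point of synchronous undamped BP for the canonical parameters.*

The proof is in Appendix B. In the hard instances, the competing optimum is far from the data and encodes a large independent set.

## 5 Learning with Hidden Variables

### 5.1 The Compensated Model

Fix $0<\alpha\le q^{-2}$, which will be a lower bound on the entries of the edge marginals. For a sufficiently large absolute constant $C$, put
$$k=\lceil48\Delta/\alpha^2\rceil,\qquad T=\lceil Ck^2\log(nqk)\rceil,\qquad\varepsilon=e^{-4nqkT}.$$

**Definition 3 (Compensated Model).** Add variables $z_1,z_2,z_3\in\{1,\dots,k\}$ that form a triangle, and join $z_1$ to every vertex of $G$. Multiply the original model by
$$\exp\Big(z_1\sum_vx_v\Big)\,\psi_{12}(z_1,z_2)\,\psi_{23}(z_2,z_3)\,\psi_{31}(z_3,z_1),$$
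where
$$\psi_{12}=\mathbf 1\{z_2=z_1\}+\varepsilon,\quad\psi_{23}=\mathbf 1\{z_3=z_2\}+\varepsilon,\quad\psi_{31}=\mathbf 1\{z_1\equiv z_3+1 \bmod k\}+\varepsilon.$$

The alphabet size and all added log-potentials are polynomial in $n$ and $1/\alpha$. The added factor is fixed during learning, so it contributes a constant to the data term of the log-likelihood. The surrogate likelihood is therefore still (1), with the maximum taken over the extended local polytope.

**Definition 4 (Schedule).** One round of BP consists of four steps.

1. Update the messages from $V$ to $z_1$.
2. Apply $T$ synchronous damped updates to the six messages of the triangle.
3. Update the messages from $z_1$ to $V$.
4. Update all messages within $G$ synchronously.

**Proposition 2 (Three Hidden Variables Suffice).** *Let $\mu\in\mathcal L(G)$ have all edge probabilities at least $\alpha$. There are parameters $\theta$ on $G$ for which the compensated model has the following properties.*

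1. *BP has exactly one fixed point, and its beliefs on $G$ equal $\mu$. In particular, $\mu$ is learnable with three hidden variables.*
2. *Start from arbitrary messages within $G$ and zero messages on the triangle. Then the schedule converges to this fixed point geometrically, with ratio at most $1-\alpha/2$ per round.*
3. *The parameters $\theta$ maximize (1). Every maximizer of (1) has a unique Bethe optimum, whose restriction to $G$ is $\mu$.*

The proof is in Appendix C.

The mechanism is easiest to see at $\varepsilon=0$. Local consistency then forces the belief of $z_1$ to equal its own cyclic shift, so it is uniform. For most values of $z_1$, the coupling $z_1x_v$ overwhelms the messages that $v$ receives from $G$. Those messages therefore move the belief of $v$ at a rate of only $O(q/k)$. The parameters $\theta_v$ are unrestricted and can still place this belief anywhere in the open simplex.

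### 5.2 Fewer Hidden Variables

Two hidden variables cannot form a cycle by themselves. They can form many cycles through the visible variables, but these are not enough.

**Proposition 3 (Two Hidden Variables Do Not Suffice).** *Let $G=K_{32}$ and $p=10^{-4}$. Let $\mu$ be the marginals of the following law on $\{0,1\}^{32}$: with probability $2p$ the coordinates are independent fair bits, and otherwise they are all zero. For every model on an extension with at most two hidden variables, no local maximizer of the Bethe objective restricts to $\mu$.*

The proof is in Appendix D. By [5], these marginals also remain unbelievable in the sense of [10]. The hidden alphabets and potentials may depend on $\mu$ in any way.

The bias in this example is essential.

**Proposition 4 (Unbiased Binary Marginals).** *If the variables are binary and every $\mu_v$ is uniform, then every positive $\mu\in\mathcal L(G)$ is learnable with one binary hidden variable.*

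The proof is in Appendix E.

### 5.3 Summary

The least number of hidden variables that makes all positive marginals learnable on all graphs is exactly three. The upper bound uses a hidden part chosen in advance. The lower bound allows one tailored to the data, and it holds for realizable marginals.

## 6 Discussion and Conclusions

On a fixed graph, the limits of Bethe learning are computationally hard to locate. They disappear after three variables are added, with no change to the Bethe objective or to the BP fixed point equations.

As in [4, 10, 12], the guarantee concerns the output of approximate inference. The exact marginals of the fitted model are not claimed to equal $\mu$. Several questions remain.

- **Synchronous updates.** Uniqueness of the fixed point does not depend on the schedule, but the convergence proof updates the triangle more often than the other edges. No convergence claim is made for fully synchronous BP.
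- **Alphabet size.** The number of hidden variables is optimal. The bound $k=O(\Delta/\alpha^2)$ is not claimed to be.
- **Evidence.** The construction weakens the response of the beliefs to added fields. Evidence potentials would need to be learned on the same scale, and the resulting prediction error is not analyzed here.

## Appendix A. Example: Four Correlated Spins

Let $G=K_4$, with unbiased $\pm1$ variables and edge correlations $\rho=0.6$. Give every vertex a small mean $m$ and minimize (2) over the edge beliefs. The result is
$$\frac{6m^2}{1+\rho}-4m^2+O(m^4)=-\frac{m^2}{4}+O(m^4),$$
so these marginals are not learnable.

Now apply Appendix E with signs $s=(1,1,-1,-1)$ and flip probability $p=1/300$. Here $J=\log2$ and $\sum_vs_v=0$, so
$$\sum_{uv}Jm_um_v\le\frac J2\Big(\sum_vy_v\Big)^2\le2J|y|^2.$$
Since $\beta(p)/4>1.43>2\log2$, the right side of (11) is positive definite. One hidden spin therefore makes these marginals learnable.

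## Appendix B. Proof of Proposition 1

Write $\mathrm{kl}(m\|p)$ for the divergence between Bernoulli laws, and $|\cdot|$ for the Euclidean norm. For $p<1/2$, put
$$\beta(p)=\frac{\log((1-p)/p)}{1-2p}.$$
Hoeffding's bounds [6, Theorem 1] state that
$$\mathrm{kl}(m\|p)\ge\beta(p)(m-p)^2\ \text{ for all }m,\qquad\mathrm{kl}(m\|p)\ge\frac{(m-p)^2}{2p}\ \text{ for }m\le p.\tag{3}$$
The first is an equality at $m=1-p$.

**Step 1: a weak edge.** Let $\mu_u,\mu_v$ be Bernoulli($p$), and for small $|c|$ let
$$\mu_{uv}(x,y)=\mu_u(x)\mu_v(y)\big(1+c(x-p)(y-p)\big).\tag{4}$$
Let $e(m,m')$ be the minimum of $\mathrm{KL}(\tau_{uv}\|\mu_{uv})-\mathrm{kl}(m\|p)-\mathrm{kl}(m'\|p)$ over couplings with means $m=p+\delta$ and $m'=p+\delta'$. We claim that
$$e(m,m')=-c\delta\delta'+O\big(c^2(\delta^2+\delta'^2)\big)\tag{5}$$
on all of $[0,1]^2$, with an absolute constant.

On $\{0,1\}^2$, the logarithm of the last factor in (4) equals $J(x-p)(y-p)$ plus an affine function, where $J=c+O(c^2)$. Hence
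$$e=\text{affine}-J\delta\delta'-W_J(m,m'),\qquad W_t=\max_\tau\,[\,t\,\mathrm{Cov}_\tau-I(\tau)\,],$$
where the maximum is over the same couplings.

The maximizer has odds ratio $e^t$, so its covariance $\kappa_t$ solves
$$\kappa=(e^t-1)\big(m(1-m')-\kappa\big)\big((1-m)m'-\kappa\big).$$
This also holds on the boundary of the square, where $\kappa_t=0$. For small $|t|$, the right side is a contraction in $\kappa\in[-1,1]$. By the implicit function theorem, the solution is smooth in $(t,m,m')$ up to the boundary. It vanishes at $t=0$.

Since $W_J=\int_0^J\kappa_t\,dt$, the second derivatives of $W_J$ in $(m,m')$ are $O(c^2)$. Both $e$ and its gradient vanish at $(p,p)$, because each of its three divergence terms has its minimum of zero there. Taylor's theorem gives (5).

**Step 2: the instance.** Let $\Gamma$ be a graph on $r$ vertices with maximum degree at most three, adjacency matrix $A$ and independence number $\nu$. Given a half-integer $s$, deciding whether $\nu>s$ is NP-hard [3]. We may assume that $r$ is large and that $r/4\le s\le r$. Put
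$$B=\tfrac14\big(s^{-1}\mathbf 1\mathbf 1^\top+3I-A\big),\qquad\gamma=\frac1{8r}.$$
The entries of $B$ have absolute value at most $1$, and its absolute row sums are at most $5/2$.

The Motzkin–Straus theorem [9], in the copositive form of [2], states that $(\mathbf 1^\top y)^2\le\nu\,y^\top(I+A)y$ for $y\ge0$. This gives two cases.

- If $\nu<s$, then $y^\top By\le(1-\gamma)|y|^2$ for all $y\ge0$.
- If $\nu>s$, then $y^\top By\ge(1+\gamma)|y|^2$ for the indicator $y$ of a maximum independent set.

Replace each vertex by a block of $N=r^2$ copies. Define $\widetilde B_{uv}=B_{ij}/N$ for $u$ in block $i$ and $v$ in block $j$. Passing to block averages shows that both statements hold for $\widetilde B$, the second with the lifted indicator. Its operator norm is at most $5/2$.

Let $G$ be the complete graph on the $rN$ copies. Put $p=r^{-2}$ and $\beta=\beta(p)=\Theta(\log r)$, and compute a rational $\lambda$ with $|\lambda-\beta|\le1/N$. Define $\mu$ by (4) with $c_{uv}=2\lambda\widetilde B_{uv}$.

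Let $\overline D(\delta)$ be the minimum of (2) over the edge beliefs when the vertex means are $p+\delta_v$. The diagonal of $\widetilde B$ is $O(1/N)$, and $\sum_vc_{uv}^2=O(\lambda^2/N)$. Thus (5) gives
$$\overline D(\delta)=\sum_v\mathrm{kl}(p+\delta_v\|p)-\beta\,\delta^\top\widetilde B\delta+O\Big(\frac{\log^2r}{r^2}\Big)|\delta|^2.\tag{6}$$
At $\delta=0$, the quantity (2) is a sum of edge divergences. Hence $\mu$ is learnable exactly when $\overline D(\delta)>0$ for every $\delta\ne0$.

**Step 3: correctness.** If $\nu>s$, take $\delta$ to be $1-2p$ times the lifted indicator. The equality case of (3) gives
$$\overline D(\delta)\le(-\beta\gamma+o(\gamma))|\delta|^2<0.$$
If $\nu<s$, split $\delta$ into its positive and negative parts $\delta^+,\delta^-$. Then (3) and (6) give
$$\overline D(\delta)\ge(\beta\gamma-o(\gamma))|\delta^+|^2-5\beta|\delta^+||\delta^-|+\big(r^2/2-O(\beta)\big)|\delta^-|^2.$$
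This form is positive definite, because $\beta\gamma r^2/\beta^2\to\infty$. So $\mu$ is learnable exactly when $\nu<s$.

**Step 4: the promises.** The matrix $3I-A$ is the Laplacian of $\Gamma$ plus a nonnegative integer diagonal. Hence $B=\sum_{j=1}^Mb_jb_j^\top$, where $M\le3r+1$ and all entries of each $b_j$ are at most $1/2$ in absolute value.

Draw $\xi$ uniformly from the $2M$ vectors $\pm p(1-p)\sqrt{2\lambda M/N}\,b_j$. Their entries are smaller than $p$ in absolute value. Given $\xi$, draw independent bits, with mean $p+\xi_i$ in block $i$. The resulting means are $p$ and the covariances are $c_{uv}p^2(1-p)^2$. This law realizes $\mu$.

At $\delta=0$, the first sum in (6) has Hessian at least $r^2I$, which dominates the other terms. The edge divergences are strongly convex for fixed vertex beliefs. Therefore $D_\mu$ has positive definite Hessian at $\mu$.

Finally, at the canonical fixed point, the derivative of the log-ratio of the message $u\to v$ with respect to each incoming log-ratio is
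$$\mu(x_u=1\mid x_v=1)-\mu(x_u=1\mid x_v=0)=c_{uv}p(1-p).$$
The absolute row sums of the Jacobian are at most $2\lambda rp=o(1)$, so the fixed point is attracting. ∎

## Appendix C. Proof of Proposition 2

For a positive matrix $K$, the map $c\mapsto\log\sum_xK(x,\cdot)e^{c(x)}$ is $1$-Lipschitz in $\|\cdot\|$. If all entries of $K$ lie in $[\alpha,1]$, Birkhoff's theorem [1] improves the constant to $(1-\alpha)/(1+\alpha)\le1-\alpha$.

Put $R=nqk$ and $\eta=1/(nk^2)$. Let $a$ denote the messages within $G$, and $\ell$ the six messages of the triangle. Write
$$h_v=\theta_v+\sum_{u:\,uv\in E}a_{u\to v},\qquad w(z)=\sum_v\log\sum_xe^{h_v(x)+zx}.$$
Thus $w$ is the total message from $V$ to $z_1$. For every $h$ it satisfies $\|w\|\le R$.

**Step 1: the triangle at $\varepsilon=0$.** Let $U_\varepsilon(\ell,w)$ be one damped update of the triangle. In this step, normalize $w$ to have sum zero.

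At $\varepsilon=0$, the update is linear. It has a fixed point $\ell^0(w)$ in which $f=\ell^0_{3\to1}$ and $g=\ell^0_{2\to1}$ satisfy, cyclically,
$$f(z+1)=f(z)+w(z),\qquad g(z)=g(z+1)+w(z+1).$$
The other four messages are copies or shifts of $f$ and $g$. So $\ell^0$ is linear in $w$, with $\|\ell^0(w)\|\le k\|w\|$. The two recursions also show that
$$w+f+g\ \text{ is constant}.\tag{7}$$

Moreover, $U_0(\ell,w)=\ell^0(w)+P(\ell-\ell^0(w))$. Here $P=(I+S)/2$, and $S$ permutes the $6k$ coordinates in two cycles of length $3k$, one for each direction around the triangle. On each cycle, $P$ is normal and its nonconstant modes have eigenvalues of modulus at most $\cos(\pi/3k)$. Normalizing each message to have minimum zero therefore gives
$$\|P^T\ell\|\le\sqrt{3k}\,e^{-T/(2k^2)}\|\ell\|.$$

**Step 2: the triangle at $\varepsilon>0$.** We claim that on the set $\|\ell\|\le2kR$, $\|w\|\le R$,
$$U_\varepsilon^T(\ell,w)=\ell^0(w)+\mathcal E(\ell,w),\tag{8}$$
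where $\|\mathcal E\|\le\eta$ and $\mathcal E$ is $\eta$-Lipschitz in each argument.

Let $c$ be the sum of the messages entering a triangle vertex from all neighbors except the recipient. Up to a permutation of coordinates, the outgoing undamped message is
$$c(z)+\log\Big(1+\varepsilon\sum_{z'}e^{c(z')-c(z)}\Big).$$
Its norm is at most $\|c\|$. So the iterates $\ell_t=U_\varepsilon^t(\ell,w)$ satisfy $\|\ell_t\|\le2kR+tR$, and every $c$ that occurs has norm at most $3TR$.

On this range, the difference $\mathcal G=U_\varepsilon-U_0$ has size and Lipschitz constant $O(k\varepsilon e^{3TR})$. Each $\ell_t$ is $1$-Lipschitz in $\ell$ and $t$-Lipschitz in $w$. Now
$$\mathcal E=P^T(\ell-\ell^0(w))+\sum_{t=1}^TP^{T-t}\mathcal G(\ell_{t-1},w).$$
The size and Lipschitz constants of $\mathcal E$ are therefore
$$O\big(k^{3/2}Re^{-T/(2k^2)}+kT^2e^{-TR}\big).$$
This is at most $\eta$ when $C$ is large, which proves (8).

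It follows that $U_\varepsilon^T(\cdot,w)$ is a contraction of the ball of radius $2kR$. Its fixed point $\ell^*(w)$ has norm at most $kR+1$. The point $U_\varepsilon(\ell^*,w)$ also lies in the ball and is fixed by $U_\varepsilon^T$, so it equals $\ell^*$. Thus $\ell^*(w)$ solves the BP equations on the triangle.

There is no other solution, inside or outside the ball. To see this, put $\Psi=\psi_{12}\psi_{23}\psi_{31}$, as a matrix product, and $Z=\mathrm{diag}(e^w)$. The equations say that $e^{\ell_{3\to1}}$ is a positive left eigenvector of $Z\Psi$ and that $e^{\ell_{2\to1}}$ is a positive right eigenvector of $\Psi Z$. Both are unique up to scale by the Perron–Frobenius theorem, and they determine the other four messages.

**Step 3: the visible beliefs.** After the triangle updates, the belief of $z_1$ is $\pi\propto\exp(w+\ell_{3\to1}+\ell_{2\to1})$. By (7) and (8),
$$\log\pi=\mathcal E_{3\to1}+\mathcal E_{2\to1}+\text{constant},\qquad\|\log\pi\|\le2\eta.\tag{9}$$
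Once the messages from $z_1$ are updated, the belief of $v$ is
$$b_v(x)=\sum_z\pi(z)s_z(x),\qquad s_z(x)=\frac{e^{h_v(x)+zx}}{\sum_ye^{h_v(y)+zy}}.$$

For $x\ne y$, we have $s_z(x)s_z(y)\le e^{-|h_v(x)-h_v(y)+z(x-y)|}$. The sum of the right side over $z$ is at most $(e+1)/(e-1)<2.2$. Since $\pi(z)\le e^{2\eta}/k$, it follows that $\sum_z\pi(z)s_z(x)s_z(y)\le3/k$.

With $\pi$ held fixed, the derivative of $b_v(x)$ in a direction $\dot h_v$ therefore satisfies
$$|\dot b_v(x)|=\Big|\sum_z\pi(z)\sum_{y\ne x}s_z(x)s_z(y)\big(\dot h_v(x)-\dot h_v(y)\big)\Big|\le\frac{3q}{k}\|\dot h_v\|.\tag{10}$$

**Step 4: the parameters.** Let $\lambda(h)$ be the Perron root of $Z\Psi$, with $w$ unnormalized. The derivative formula for a simple eigenvalue gives $\partial\log\lambda/\partial w(z)=\pi(z)$, where $\pi$ is computed from $\ell^*(w)$. Hence $\nabla_{h_v}\log\lambda=b_v$.

The function
$$\log\lambda(h)-\sum_v\langle h_v,\mu_v\rangle$$
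is unchanged when a constant is added to any $h_v$. It is coercive modulo these constants, because $\log\lambda(h)-\sum_v\max h_v$ is bounded and $\mu$ is positive. Let $(\theta_v)$ be a minimizer, and put $\theta_{uv}=\log(\mu_{uv}/\mu_u\mu_v)$.

At $a=0$ and $\ell=\ell^*(w)$, we then have $b_v=\mu_v$ for every $v$. The update within $G$ takes the form
$$a'_{u\to v}(y)=\log\sum_x\frac{\mu_{uv}(x,y)}{\mu_v(y)}\exp\Big(\log\frac{b_u(x)}{\mu_u(x)}-a_{v\to u}(x)\Big).$$
It returns $a'=0$ at this point. We have thus found a BP fixed point, and its edge beliefs are $\mu_{uv}$.

The kernel in the last display has entries in $[\alpha,1]$. So every updated message satisfies $\|a'\|\le\log(1/\alpha)$.

**Step 5: contraction.** One round maps the set
$$\mathcal S=\{(a,\ell):\|a\|\le\log(1/\alpha),\ \|\ell\|\le2kR\}$$
into itself. On this set, $\|h_v-\theta_v\|\le\Delta\log(1/\alpha)$.

Take any such $h_v$ and any $\pi$ with $\|\log\pi\|\le2\eta$. Compare with the fixed point, using (10) and $\mu_v\ge q\alpha$. This gives
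$$b_v(x)\ge e^{-4\eta}\Big(q\alpha-\frac{3q\Delta\log(1/\alpha)}k\Big)\ge\frac{q\alpha}2.$$
By (10), $\log b_v$ is then Lipschitz in $h_v$ with constant $12/(k\alpha)\le\alpha/(4\Delta)$. It is $1$-Lipschitz in $\log\pi$.

Consider two states in $\mathcal S$ that differ by $(\delta a,\delta\ell)$. Then $\|\delta h_v\|\le\Delta\|\delta a\|$ and $\|\delta w\|\le n\Delta\|\delta a\|$. By (8), (9) and Birkhoff's theorem, after one round
$$\|\delta a'\|\le(1-\alpha)\Big[\big(1+\tfrac\alpha4\big)\|\delta a\|+2\eta\big(\|\delta\ell\|+n\Delta\|\delta a\|\big)\Big],$$
$$\|\delta\ell'\|\le(k+\eta)n\Delta\|\delta a\|+\eta\|\delta\ell\|.$$

Put $M=4kn\Delta$. The choice of $k$ gives $4\eta M=16\Delta/k\le\alpha/4$. In the norm $\max(\|\delta a\|,\|\delta\ell\|/M)$, the first line has factor at most $1-3\alpha/4+4\eta M\le1-\alpha/2$. The second has factor at most $1/2$. So one round is a contraction of $\mathcal S$.

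By Steps 2 and 4, every BP fixed point lies in $\mathcal S$. It is also fixed by a round, so it is unique. Every Bethe maximizer comes from a BP fixed point, which proves part 1. The initial states of part 2 enter $\mathcal S$ after one round, which proves part 2.

**Step 6: the likelihood.** Let $\tau^*$ be the unique Bethe maximizer. For any parameters $\theta'$ on $G$,
$$\max_\tau F_{\theta'}(\tau)\ge F_{\theta'}(\tau^*)=\max_\tau F_\theta(\tau)+\langle\theta'-\theta,\mu\rangle.$$
So $\theta$ maximizes (1). If $\theta'$ is another maximizer, then equality holds and $\tau^*$ is stationary for $F_{\theta'}$. By (2), $F_{\theta'}-F_\theta$ is constant, which proves part 3. ∎

## Appendix D. Proof of Proposition 3

Put $n=32$, and suppose that a local maximizer $\tau^*$ restricts to $\mu$. We may assume that there are exactly two hidden variables $z,z'$, by adding isolated ones. We may also assume that the extended graph is complete. Indeed, a new edge with zero parameters only subtracts a mutual information, so the product belief on it preserves local maximality.

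The point $\tau^*$ is positive and stationary. We construct a direction in which $D_{\tau^*}$ has negative second derivative.

Call a value of a hidden variable *light* if, given that value, every $x_v$ equals $1$ with conditional probability at most $1/2$ under $\tau^*$. Each $\mu_v$ is Bernoulli($p$). By Markov's inequality and a union bound, both hidden values are light with $\tau^*_{zz'}$-probability
$$g\ge1-4np=0.9872.$$

Let $\tau^\circ$ be the marginals of the following joint law. All visible variables are zero, and $(z,z')$ has law $\tau^*_{zz'}$ conditioned on both values being light. For a vertex or edge $A$, write $\chi_A=\chi^2(\tau^\circ_A\|\tau^*_A)$.

Every vertex has degree $n+1$. So the second derivative of $D_{\tau^*}$ at $\tau^*$, in the direction $\tau^\circ-\tau^*$, is
$$Q=\chi_{zz'}+\sum_v(\chi_{zv}-\chi_z)+\sum_v(\chi_{z'v}-\chi_{z'})+\sum_{uv\in E}\chi_{uv}-n\sum_v\chi_v.$$

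Direct calculation gives
$$\chi_{zz'}=\frac{1-g}g\le\frac{4np}g,\qquad\chi_{uv}=\frac{3p/2}{1-3p/2},\qquad\chi_v=\frac p{1-p}.$$
For the remaining terms, put $r_z=\tau^*(x_v=1\mid z)$. The law $\tau^\circ_z$ is supported on light values and is at most $\tau^*_z/g$. Hence
$$\chi_{zv}-\chi_z=\sum_z\frac{\tau^\circ_z(z)^2}{\tau^*_z(z)}\cdot\frac{r_z}{1-r_z}\le\frac{2p}{g^2},$$
and the same bound holds for $z'$. Altogether,
$$\frac Qp\le\frac{128}g+\frac{128}{g^2}+\frac{744}{1-3p/2}-1024<130+132+745-1024<0.$$
By (2), the objective exceeds its value at $\tau^*$ at points arbitrarily close to $\tau^*$. This is a contradiction. ∎

## Appendix E. Proof of Proposition 4

Use $\pm1$ variables, so that $\mu_{uv}(x,y)=e^{J_{uv}xy}/(4\cosh J_{uv})$. Choose signs $s_v$ with $\sum_{uv}J_{uv}s_us_v\le0$. They exist because this sum has mean zero for uniformly random signs.

Add a uniform spin $z$ adjacent to every vertex. Extend $\mu$ to the new edges by letting $x_v=s_vz$ with probability $1-p$, independently of $z$, where $p<1/2$. For $\tau$ in the extended local polytope, let $m_v$ and $m_0$ be the means of $x_v$ and $z$. Put $y_v=m_v-(1-2p)s_vm_0$.

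Writing $\mathrm{KL}_A$ for $\mathrm{KL}(\tau_A\|\mu_A)$, equation (2) becomes
$$D_\mu(\tau)=\mathrm{KL}_z+\sum_v(\mathrm{KL}_{zv}-\mathrm{KL}_z)+\sum_{uv\in E}(\mathrm{KL}_{uv}-\mathrm{KL}_u-\mathrm{KL}_v).$$
Pinsker's inequality gives $\mathrm{KL}_z\ge m_0^2/2$. Applying (3) conditionally on $z$, followed by Jensen's inequality, gives $\mathrm{KL}_{zv}-\mathrm{KL}_z\ge\beta(p)y_v^2/4$.

For an edge of $G$ with coupling $J$,
$$\mathrm{KL}_{uv}-\mathrm{KL}_u-\mathrm{KL}_v=I(\tau_{uv})-J\,\mathrm{Cov}_\tau+\log\cosh J-Jm_um_v.$$
For fixed positive vertex marginals, the maximum of $J\,\mathrm{Cov}-I$ is $\int_0^J\kappa_t\,dt$. Here $\kappa_t$ is the covariance of the coupling $\sigma$ with odds ratio $e^{4t}$, which equals
$$\kappa_t=4\big(\sqrt{\sigma_{++}\sigma_{--}}+\sqrt{\sigma_{+-}\sigma_{-+}}\big)^2\tanh t.$$
The factor before $\tanh t$ is at most $1$, so the integral is at most $\log\cosh J$. This bound is immediate for degenerate marginals. Therefore
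$$D_\mu(\tau)\ge\frac{m_0^2}2+\frac{\beta(p)}4|y|^2-\sum_{uv\in E}J_{uv}m_um_v.\tag{11}$$

By the choice of signs, the last sum is at most $C_J(|y|^2+|y||m_0|)$, where $C_J$ does not depend on $p$. Since $\beta(p)\to\infty$ as $p\to0$, the right side of (11) is positive definite in $(m_0,y)$ for small $p$.

If $m_0=0$ and $y=0$, then all vertex beliefs are uniform and $D_\mu$ is a sum of edge divergences. Hence $D_\mu(\tau)>0$ for every $\tau\ne\mu$, and the extended marginals are learnable. ∎
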